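# Learning Normal Logic Programs by Guessing Either Successes or Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system TRACY^not of Bergadano, Gunetti, Nicosia and Ruffo is a sound and complete learner of normal logic programs. It needs a terminating set CC of candidate clauses, generates all of them, and takes time proportional to |CC|^((n+m)d) for n given and m added positive examples of depth d. We give a procedure, PIN, which works directly on clause templates. We assume that the bodies allowed by a template are closed under union, and that each ground goal has a finite list of relevant variable bindings. Neither termination nor stratification is assumed. PIN is sound under the well-founded semantics, and it succeeds whenever some solution has a finite justification. It takes (N+L)^O(κ+1) steps, where L is the length of the templates and background clauses, and N is the size of the relevant part of the ground call graph. Each learned predicate contributes to κ at most the least of three numbers: its successful subgoals, its failed subgoals plus one, and the length of its definition. On finite acyclic call graphs one can take κ ≤ (n+m)d, and κ can stay constant while |CC|, m and d grow. The parameter κ cannot be removed from the exponent unless FPT = W[P]. Without closure under union, the problem is NP-hard already for κ = 0.

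## 1 Introduction

A system that learns Prolog programs from examples has to cope with recursion and negation together. Recursion prevents clauses from being judged one at a time, and negation allows a new clause to destroy an old derivation. The hypothesis space adds a third difficulty, since a single line listing k optional literals describes 2^k clauses. We would like a learner that never misses a solution and yet never has to write these clauses down.

Let CC be a finite set of candidate clauses, BK the background knowledge, and E = E⁺ ∪ E⁻ a finite set of ground examples.

**Definition 1** A program P ⊆ CC is a *solution* iff every atom of E⁺ is true and every atom of E⁻ is false in the well-founded model [19] of P ∪ BK.

**Definition 2** An induction procedure is *sound* iff every program it outputs is a solution. It is *complete* for a class of solutions iff it outputs some solution whenever that class is not empty.

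When Prolog terminates without floundering, these are the requirements of Bergadano, Gunetti, Nicosia and Ruffo [3]. Their main result is that TRACY^not is sound and complete if CC is a terminating program. Its first step is to generate CC, and they report a complexity of |CC|^((n+m)d).

Later systems have removed some of these limitations. ILASP [13] finds optimal answer set programs when the grounding is finite, but it also starts from an explicit rule space. Popper [6] searches programs by size and prunes with learned constraints, and NOPI [4] extends it to a class of stratified programs. FastLAS and its successor [14, 15] use most specific rules to avoid building the rule space, but they do not learn recursive rules. XHAIL [17] and induction on failure [11] abduce missing atoms, form most specific clauses, and then search among their generalizations. Cohen [5] obtains polynomial time for one recursive, constant-depth determinate definite clause, and for an additional base clause when an oracle is available. FILP [2] asks the user for the missing examples.

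In this paper we show that, for each predicate separately, it is enough to guess *either* its successes *or* its failures. The other half of the computation and the clauses are then found together, without backtracking. We assume union-closed templates and finite lists of bindings, both defined in section 2. Under these assumptions our procedure PIN is sound, and it is complete for solutions with a finite justification. These include every program for which SLDNF resolution proves E⁺ and finitely fails E⁻, even if the other candidate clauses loop. The running time is

  (γN + 2L)^κ · (N+L)^O(1),  where κ = Σ_p min(μ_p, ν_p + 1, s_p).

Here N is the size of the relevant part of the call graph, γ ≤ N is the size of its largest strongly connected component, and L is the length of the templates and of BK. The sum ranges over the learned predicates. The numbers μ_p and ν_p count the true and the false p-atoms needed to justify some solution, and s_p is the length of its definition of p. Examples that leave nothing to guess are not counted.

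This improves on [3] in three ways. The termination assumption is dropped, |CC| disappears from the bound, and (n+m)d is replaced by an exponent that is no larger on finite acyclic call graphs and can be arbitrarily smaller. The exponent is also at most the length of the solution, which governs a search by size. We know of no earlier bound of this kind for recursive normal programs. Unlike ILASP and NOPI, PIN does not minimize the number of literals, a task that is NP-hard even for κ = 0.

Several ingredients are borrowed. Most specific clauses are classical [16], and our justifications are a finite variant of the level mappings of Hitzler and Wendt [9]. Raising ranks until they stabilize follows Jurdziński [10], and a similar elimination of candidate conjuncts is used in Houdini [8]. A small guess that makes the remaining problem tractable is a backdoor in the sense of [20]. What is new is that a guess on one side only makes the choice of clauses and of truth values a single monotone problem, despite negation.

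Sections 2 and 3 describe the setting and a small example. Section 4 explains why most specific clauses do not suffice by themselves. Section 5 presents PIN, and section 6 proves its soundness, completeness and running time. Section 7 treats a larger family of tasks. Section 8 compares the bound with that of TRACY^not and establishes its limits.

## 2 Review of Clause Sets and TRACY^not

There are three kinds of predicates. *Base* predicates have a fixed two-valued meaning and are evaluated by a background call. *Auxiliary* predicates are defined by a finite set BK of normal clauses, which may call any predicate. *Target* predicates are defined by the program to be learned. Auxiliary and target predicates are called *open*, and examples are ground open atoms.

**Definition 3** A *template* τ consists of a head with a target predicate, a finite list of literals, and a family of subsets of that list, the *admissible bodies*, which is closed under union. For a set S of its literals, ⌊S⌋ is the largest admissible body contained in S. We require that ⌊S⌋ can be computed, or found not to exist, in polynomial time.

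A candidate clause is a template together with one of its admissible bodies. We treat a clause of BK as a template with a single body. L is the total length of the templates and of BK.

The Clause Sets of [3], where any subset of the listed literals may be chosen, are templates. They remain so if some literals are mandatory, or if every input variable must be produced by the head or by an earlier chosen literal. A Clause Set with other restrictions can be split into several templates, at worst one per clause. Thus every finite CC can be described, possibly with a larger L.

A TRACY^not derivation lets negative literals succeed and records them. Its ground form is the following.

**Definition 4** A *tree* for an atom a over P ⊆ CC is a finite tree of ground instances of clauses of P ∪ BK, whose root has head a. All base literals in it are true. For each positive open body literal, a node has one child with that head. The open atoms occurring negated in the tree are its *assumptions*.

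TRACY^not turns the assumptions made for a positive example into negative examples. It defeats a derivation of a negative example by turning an assumption into a positive example. Reading the depth d of [3] as a bound on the number of nodes, we describe the outcome of a successful run as follows, with n = |E⁺|.

**Definition 5** An *(m,d)-trace* of P consists of sets Ê⁺ ⊇ E⁺ and Ê⁻ ⊇ E⁻, with |Ê⁺| = n+m, such that:

1. each atom of Ê⁺ has a chosen tree over P, with at most d nodes and with all its assumptions in Ê⁻;
2. every tree over P for an atom of Ê⁻ has an assumption in Ê⁺;
3. the added examples can be ordered so that each negative one is an assumption of the chosen tree of a given or earlier positive example, and each positive one is an assumption of a tree with at most d nodes for a given or earlier negative example.

Call a ground instance *viable* if it is the root of a tree over CC, and call its head viable too. Equivalently, an instance is viable iff its base literals are true and its positive open body atoms are viable. A *binding* of a ground atom a is a pair β = (τ,θ), where θ grounds all variables of τ and maps its head to a. A binding determines one instance of every clause of τ.

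**Assumption.** For each ground open atom a we can compute a finite list I(a) of bindings. For every clause of CC ∪ BK, each viable instance with head a is determined by a binding in I(a).

Instances determined by these lists are called *listed*. For function-free programs over finitely many constants, all bindings can be listed. If each variable outside the head is computed by one functional base literal, which must accompany its uses, then one binding per template suffices; undefined variables receive an arbitrary value. Finite lists also exist whenever the TRACY^not search of each ground atom is finite and its successful branches ground all variables.

The *call graph* has an arc from a to an open atom a′ if a′ occurs in the body of a listed instance of CC ∪ BK whose head is a and whose base literals are true. The arc is *negative* if a′ occurs negated in such an instance. The arcs can be found without generating CC: for each binding, take ⌊S⌋, where S contains the open literals and the true base literals.

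The *window* V_R is the set of atoms at distance at most R from the examples. The size of a window V is

  N = |V| + Σ_{a∈V} |I(a)|.

We count as one step the evaluation of a base literal, the retrieval of a binding, and the construction or comparison of ground atoms.

## 3 Example

Consider the template

    member(X,Y) :- { head(Y,X), tail(Y,T), member(X,T) }.

in which the third literal requires the second. Let member(a,[b,a]) be the positive example and member(a,[b,c]) the negative one.

Suppose we guess that member(a,[a]) succeeds. For each of the two true atoms, keep all the literals that hold for it. This gives a solution:

    member(X,Y) :- head(Y,X), tail(Y,T).
    member(X,Y) :- tail(Y,T), member(X,T).

Suppose instead we guess that member(a,[c]) and member(a,[]) fail. We visit the other atoms from the shortest list upwards, form their most specific clauses, and keep a clause if its body is false for each of the three false atoms. The same solution results.

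The first guess does not depend on the length of the negative example, and the second does not depend on the length of the positive one. Adding a hundred base tests to the template multiplies |CC| by 2^100, but changes neither guess.

## 4 Trying to Learn Normal Programs with Most Specific Clauses

Two obstacles prevent us from applying this method directly.

### 4.1 Atoms that are true but not needed

Let g1 hold of 1 and 3, and let g2 hold of 2. Take E⁺ = {p(1), q(3), u(2)}, E⁻ = {p(2)}, and the templates

    p(X) :- { not q(X), not u(X) }.
    q(X) :- { g1(X) }.
    u(X) :- { g2(X) }.

If all atoms outside E⁺ are taken to be false, the clause for p(1) contains both negative literals. But the clause for q(3) also derives q(1), so p(1) is lost. If both literals are omitted, p(2) is derived. The right clause is p(X) :- not u(X). Which negative literals may be kept depends on the very program being constructed.

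### 4.2 Circular explanations

Let the true base atoms be arc(1,2), arc(2,1), arc(3,3) and g(1). Take E⁺ = {p(1), p(2)}, E⁻ = {p(3)}, and

    p(X) :- { arc(X,Y), p(Y), g(X) }.

Every atom is labelled, yet both most specific clauses contain p(Y), and nothing is derived. If p(1) must be established before p(2), its clause loses p(Y) and we obtain a solution. On a cycle, truth values must therefore be accompanied by ranks.

## 5 PIN

Fix a window V. A *ranking* ρ assigns a positive integer or ∞ to each literal a and not a, for a ∈ V. Open literals outside V have rank ∞. A base literal has rank 0 if it is true and ∞ if it is false.

Let r be a positive integer. A ground clause *fires at r* if all its body literals have rank less than r. It is *blocked at r* if the complement of some body literal has rank at most r. The *example literals* are e for e ∈ E⁺ and not e for e ∈ E⁻.

**Definition 6** A ranking ρ is a *justification* of P on V iff:

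- **(J1)** if ρ(a) is finite, some listed instance of P ∪ BK with head a fires at ρ(a);
- **(J2)** if ρ(not a) is finite, every listed instance of P ∪ BK with head a is blocked at ρ(not a);
- **(J3)** all example literals have finite rank.

Here a ranges over V. A program has a *finite justification* if it has a justification on some window.

Number the atoms of V from 1 to |V|, so that each strongly connected component of the call graph restricted to V occupies an interval, and arcs between components lead to lower numbers. Let γ be the size of the largest component. Let J(a) be the interval of the component of a. Put J(not a) = J(a) if that component contains a negative arc, and J(not a) = {max J(a)} otherwise. A ranking is *standard* if each literal ℓ over V has its rank in J(ℓ) ∪ {∞}.

**Definition 7** A *pin* for a is a triple (a,r,β) with r ∈ J(a) and β ∈ I(a). A pin for not a is a pair (not a,r) with r ∈ J(not a). A literal is *free* if it is an example literal and has exactly one pin.

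For instance, a negative example is free if its component has no negative arc. A positive example is free if it lies on no cycle and has one binding.

**Definition 8** Let ρ justify P. For a target predicate p, let μ_p and ν_p be the numbers of positive and of negative p-literals that have finite rank and are not free. Let s_p be the number of literals, heads included, in the clauses of P for p. The *cost* of the justification is

  κ = Σ_p min(μ_p, ν_p + 1, s_p).

Note that κ ≤ Σ_p μ_p ≤ |V|.

A *hint* gives each target predicate p one of three types, with the following data:

- **type S:** pins for distinct positive p-literals, including all the free ones;
- **type F:** pins for distinct negative p-literals, including all the free ones;
- **type W:** a nonempty set of candidate clauses for p, written out.

We encode a hint as a word. It has one symbol for each pin of a literal that is not free, one marker for each predicate of type F, and one symbol for each head or body literal of a written clause. Type S is the default. The alphabet has at most γN + 2L symbols.

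Given a hint, the positive literals of type S predicates and the negative literals of type F predicates are *fixed*. Such a literal has the rank shown in its pin, or ∞ if it has none. All other literals over V are *movable*.

For a ranking ρ, a binding β = (τ,θ) and a positive integer r, let C_ρ(β,r) be the clause of τ with body

  ⌊{ ℓ in τ : ρ(ℓθ) < r }⌋,

if this body exists. Its instance under β fires at r. Let Q_ρ consist of BK, the written clauses, and the clauses C_ρ(β,r) for all pins (a,r,β) in the hint. A clause for a type F predicate is *safe* if, for every pin (not a,r) in the hint, all its listed instances with head a are blocked at r.

A movable literal of finite rank r is *supported* in the following cases:

1. it is not a, and all listed instances of Q_ρ with head a are blocked at r;
2. it is an atom a of an auxiliary or type W predicate, and some listed instance of Q_ρ with head a fires at r;
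3. it is an atom a of a type F predicate, and C_ρ(β,r) exists and is safe for some β ∈ I(a).

The following procedure tries to extend a hint to a program.

    LIFT(V, hint):
      give the fixed literals their ranks, and all movable literals rank 1
      loop
        if C_ρ(β,r) does not exist for some pin (a,r,β) of the hint then fail
        if every movable literal of finite rank is supported then leave the loop
        choose an unsupported movable literal of finite rank
        raise its rank by one (from |V| it goes to ∞)
      if some example literal has rank ∞ then fail
      output the candidate clauses of Q_ρ, together with one clause
        given by case 3 for each type F atom of finite rank

The *search on V* runs LIFT on the hints encoded by words of length at most |V|, shorter words first. PIN interleaves the searches on all windows.

    PIN:
      for j = 0, 1, 2, ... do
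        for each R ≥ 0 with (R+1)² ≤ 2^j do
          run the search on V_R, including the construction of V_R,
            for at most 2^j/(R+1)² steps
          if it outputs a program then return that program
          if it tried every word and no arc leaves V_R then return "no solution"

We illustrate LIFT on the task of subsection 4.1. Number the atoms q(1), q(2), q(3), u(1), u(2), p(1), p(2) from 1 to 7, and take the empty word. The free literals q(3), u(2) and p(1) have ranks 3, 5 and 6.

1. Initially the clause for p(1) contains both negative literals.
2. The instance q(1) :- g1(1) is never blocked, so not q(1) rises to ∞. The clause for p(1) becomes p(X) :- not u(X).
3. The literal not u(1) stays at rank 1. The literal not p(2) stops at rank 5, where u(2) blocks the only instance for p(2).

All example literals end with finite rank, and LIFT outputs a solution.

## 6 Soundness and Completeness of PIN

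We recall the well-founded model [19]. A set U of ground open atoms is *unfounded* with respect to a set of literals M if every ground instance with head in U has either a body literal whose complement is in M, or a positive body atom in U. Start from the true base literals. At each stage, add the heads of the instances whose bodies are already true, and the negations of the atoms in the greatest unfounded set. The limit of this possibly transfinite process is the well-founded model. Every set that is unfounded with respect to the limit is false in it. By induction on the stages, every true open atom is viable.

Soundness rests on two lemmas.

**Lemma 1** If ρ justifies P, every literal of finite rank is true in the well-founded model of P ∪ BK. In particular, P is a solution.

*Proof:* We use induction on the rank r. Rank 0 is immediate. Let r ≥ 1. A positive literal of rank r is true by (J1) and the induction hypothesis.

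Let U consist of the open atoms a with ρ(not a) ≤ r and the open atoms that are not viable. Consider a ground instance of P ∪ BK with head in U. If it is not viable, it has a false base literal or a positive body atom in U. If it is viable, it is listed and its head a satisfies ρ(not a) ≤ r. By (J2) it is blocked at r. The blocking literal is a false base literal, a positive atom of U, or the negation of an atom of rank at most r, which we know to be true.

Hence U is unfounded with respect to the well-founded model, and its atoms are false. The last claim follows from (J3). ∎

**Lemma 2** If LIFT outputs P, its final ranking justifies P.

*Proof:* For (J1), let a have finite rank r. If its predicate has type S or F, then P contains C_ρ(β,r) for some β ∈ I(a), and the instance under β fires at r. Otherwise a is supported by case 2.

For (J2), let not a have finite rank. If its predicate has type F, the literal is pinned, and all clauses of P for that predicate are safe. Otherwise the literal is supported by case 1, and all clauses of P ∪ BK for that predicate belong to Q_ρ.

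Condition (J3) is tested explicitly. ∎

**Theorem 1** PIN is sound.

*Proof:* Every program it returns is output by LIFT, so lemmas 2 and 1 apply. ∎

For completeness, we first show that the ranks available in pins are enough.

**Lemma 3** If P has a justification on V, it has a standard one in which the same literals have finite rank. The cost is therefore unchanged.

*Proof:* By lemma 1, a and not a never both have finite rank. So the literals of a component K take at most |K| finite values. Map these values into the interval of K by a strictly increasing map. If K has no negative arc, then move all its negative literals of finite rank to the top of the interval. The new ranking is standard.

An instance with a false base literal remains blocked, and true base literals keep rank 0. Every other comparison needed for (J1) or (J2) is between a literal on an atom a and a literal on a successor a′ ∈ V of a. If a′ lies in another component, its new rank is strictly smaller. If both lie in a component with a negative arc, the comparison is preserved by the increasing map.

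Suppose both lie in a component without negative arcs. Then a′ occurs positively in the instance. So (J1) compares two positive literals, whose order is preserved, and (J2) compares two negative literals, which now have equal rank. ∎

The next lemma is the central step. Let ρ\* be a standard justification of P\*. Give the target predicates any types, using W only for predicates that have clauses in P\*. We *read off* a hint as follows.

- For type S, pin each atom a of finite rank by (a,ρ\*(a),β), where β yields an instance witnessing (J1).
- For type F, pin each negative literal of finite rank at that rank.
- For type W, write the clauses of P\*.

The pins of the free literals are included, by (J3) and because ρ\* is standard.

**Lemma 4** LIFT succeeds on every hint read off from a standard justification.

*Proof:* Say that a clause D′ *refines* D if they have the same template and the body of D′ contains that of D. Their listed instances are then indexed by the same bindings. Whenever ρ ≤ ρ\* pointwise, two facts hold.

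**(A)** If the instance of D under β fires at r for ρ\*, it fires at r for ρ, and C_ρ(β,r) exists and refines D. Indeed, the body of D is an admissible subset of the set used to define C_ρ(β,r).

**(B)** If D′ refines D and the instance of D under β is blocked at r for ρ\*, then the instance of D′ under β is blocked at r for ρ. Indeed, it contains the same blocking literal.

We prove that ρ ≤ ρ\* throughout the run. Initially this holds, because fixed literals have the same rank in both rankings and movable literals have rank 1.

Assume it holds at the start of an iteration. By (A), the clause of each pin (a,r,β) exists and refines a clause of P\*. So LIFT does not fail in this iteration, and every clause of Q_ρ refines a clause of P\* ∪ BK. We claim that a movable literal ℓ with ρ(ℓ) = ρ\*(ℓ) = r < ∞ is supported.

1. Let ℓ be not a. By (J2), all listed instances of P\* ∪ BK with head a are blocked at r for ρ\*. By (B), those of Q_ρ are blocked at r for ρ.
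2. Let ℓ be an atom of an auxiliary or type W predicate. The clause witnessing (J1) for ρ\* belongs to Q_ρ. By (A), its instance fires at r for ρ.
3. Let ℓ be an atom of a type F predicate, and let D ∈ P\* and β witness (J1). By (A), C_ρ(β,r) exists and refines D. For each pin (not a′,r′) we have r′ = ρ\*(not a′). So all listed instances of D with head a′ are blocked at r′ for ρ\*. By (B), C_ρ(β,r) is safe.

Thus LIFT raises ℓ only when ρ(ℓ) < ρ\*(ℓ). Since the finite values of ρ\* are at most |V|, the inequality ρ ≤ ρ\* survives the step.

The loop ends after at most 2|V|² raises. At that point all example literals have finite rank, because ρ ≤ ρ\* and ρ\* satisfies (J3). ∎

It remains to identify programs with finite justifications. We use the standard soundness property of SLDNF resolution [12, 1]: a ground atom that succeeds, or finitely fails, becomes respectively true or false after finitely many iterations of Fitting's operator. This operator makes an atom true when one of its instances has a true body, and false when all its instances have a false body literal. The values it assigns also hold in the well-founded model.

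**Lemma 5** A program P has a finite justification in each of the following cases.

(a) P is a solution, and only finitely many atoms are reachable from E along the arcs contributed by P ∪ BK.

(b) SLDNF resolution from P ∪ BK proves every atom of E⁺ and finitely fails on every atom of E⁻.

*Proof:* (a) Give each true literal on a reachable atom the first stage at which it enters the well-founded model. Replace these finitely many ordinals by positive integers in the same order, and give the other open literals rank ∞. An instance that makes an atom true is viable, hence listed, and its open body atoms are reachable. This gives (J1). For (J2), a listed instance either has a false base literal or has only reachable open body atoms. In the second case it is blocked, by the definition of an unfounded set. Condition (J3) holds because P is a solution.

(b) Rank literals by their first stage in Fitting's iteration, with base literals known at stage 0. Retain the example literals. For each retained positive literal, retain the open body literals of one instance that first made it true. This instance is viable, by induction on the stages, and so it is listed. For each retained literal not a, and each listed instance with head a and true base literals, retain the complement of a body literal that was false at an earlier stage.

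Each retained literal causes finitely many literals of lower rank to be retained. So finitely many are retained in all, and they lie in some window. Giving rank ∞ to the other open literals yields a justification. ∎

**Theorem 2** Assume union-closed templates and finite lists of bindings, as in section 2.

1. If some program has a justification of cost κ on a window of size N whose largest component has size γ, then PIN outputs a solution within (γN + 2L)^κ · (N+L)^O(1) steps.
2. PIN is therefore complete for the solutions with a finite justification, including those of lemma 5.
3. The answer "no solution" is always correct. If finitely many atoms are reachable from E in the call graph, PIN always halts and is complete for all solutions.

*Proof:* Take a justification of cost κ on V = V_R, and make it standard by lemma 3. Give each target predicate type S, F or W according to which of μ_p, ν_p + 1 and s_p is least, preferring S in a tie. If s_p = 0 then μ_p = 0 by (J1), so type W is never chosen for an empty definition. The hint read off has an encoding of length κ ≤ |V|, and LIFT succeeds on it by lemma 4.

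There are at most 2(γN + 2L)^κ words of length at most κ. A run of LIFT makes at most 2|V|² raises. Between two raises it builds polynomially many clauses, each with at most N listed instances whose heads are in V. The window and its numbering are also computed in polynomial time. Hence the search on V succeeds within T = (γN + 2L)^κ (N+L)^O(1) steps.

If no arc leaves a window, it contains all reachable atoms. By lemma 5(a), any solution has a justification on it, so the search on that window succeeds if a solution exists. That search is finite, and PIN eventually runs it to the end unless it has already stopped. This proves part 3.

For part 1, take the least R that gives the window V, so that R ≤ |V|. Round j of PIN takes O(2^j) steps, and PIN stops no later than the first round with 2^j ≥ T(R+1)². By part 3 and theorem 1, its answer is a solution. Part 2 follows from part 1. ∎

**Corollary 1** Suppose in addition that, for every P ⊆ CC, Prolog terminates on the examples without floundering. Then PIN is sound and complete in the sense of [3]. Its output derives all of E⁺ and none of E⁻, and it outputs such a program whenever one exists.

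*Proof:* Each example succeeds or finitely fails, in agreement with the well-founded model. Apply theorem 1 for soundness, and lemma 5(b) with theorem 2 for completeness. ∎

## 7 A More Complex Case

We now give a family of tasks in which different predicates call for different types. The predicate ok inspects a list of lists, and bad inspects one of its members. The f_i and g_i are arbitrary base tests.

    ok(X)  :- { null(X), head(X,Y), tail(X,T), not bad(Y), ok(T),
                f1(X), ..., fk(X) }.
    bad(Y) :- { tail(Y,U), bad(U), g1(Y), ..., gk(Y) }.

A literal that uses Y, T or U as an input requires the literal producing it, unless the variable occurs in the head. Suppose the examples are labelled by a program of the form

    ok(X)  :- null(X).
    ok(X)  :- head(X,Y), tail(X,T), not bad(Y), ok(T), φ(X).
    bad(Y) :- ψ(Y).
    bad(Y) :- tail(Y,U), bad(U).

The second and third clauses may occur any number of times, with different unknown conjunctions φ and ψ of base tests. Let ok([[c]]) be the only positive example. Allow any number of negative examples of ok, of any size.

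Each atom has one binding. The reachable atoms concern suffixes of the examples and suffixes of their members. So the call graph is acyclic, and N is linear in the total size of the examples.

Give a finite rank, equal to the number of the atom, to the following literals:

- ok([[c]]) and ok([]);
- not bad([c]) and not bad([]);
- all reachable true atoms of bad;
- the negations of all reachable false atoms of ok.

This is a justification. The first two items justify the positive example. A true atom of bad relies only on base literals and true atoms of bad. An instance for a false atom of ok is blocked by a base literal, a true atom of bad, or a false atom of ok.

We have μ_ok = 1 and ν_bad = 2, so κ ≤ 4. Hence PIN solves the whole family in time polynomial in k and the size of the examples.

By contrast, |CC| ≥ 2^k, so generating the rule space already takes exponential time. The parameters m and d are unbounded as well. Take φ true and negative examples ok([y]) for many long lists y, with ψ holding only at their last nonempty suffix. Every trace of the intended program must add each bad(y) as a positive example, with a tree as long as y. In this case μ_bad is large. Negative examples whose first bad member occurs late make ν_ok large, and the two definitions can be arbitrarily long. The constant bound comes from guessing the successes of ok and the failures of bad.

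## 8 Discussion and Conclusion

Three points remain to be discussed.

*Comparison with TRACY^not.* In [3], termination is obtained by making recursive calls descend in a well-order. When base literals force every call to descend, the reachable call graph is acyclic, and it is finite by König's lemma.

**Theorem 3** Suppose the reachable call graph is finite and acyclic, of size N, and that P has an (m,d)-trace. Then P has a justification of cost at most (n+m)d. If each list I(a) has at most b entries, then another order of trying hints finds a solution within

  (4(b+1)(|E| + bL))^((n+2m)d) · (N+L)^O(1) steps.

*Proof:* Let V be the set of reachable atoms. By item 3 of definition 5, it contains Ê⁺ and Ê⁻. Give a ∈ V its number as a rank if it heads a node in one of the n+m chosen trees. Give not a that number if every tree for a over P has an assumption in Ê⁺. All other open literals have rank ∞.

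Arcs decrease numbers, so items 1 and 2 of definition 5 give (J1) and (J3). Suppose not a has finite rank and some listed instance of P ∪ BK with head a is not blocked. Its base literals are true, and none of its negated atoms lies in Ê⁺. Each of its positive open atoms has a tree with no assumption in Ê⁺. Together these form such a tree for a, which is a contradiction. So (J2) holds, and the cost is at most Σ_p μ_p ≤ (n+m)d.

For the second claim, give all target predicates type S. Let Z be the set of heads in the n+m chosen trees and in the m trees that introduce the added positive examples. Then |Z| ≤ (n+2m)d, and Z contains every pinned atom. By item 3, each atom of Z is reachable from an example by a path inside Z.

A depth-first traversal of Z, started from its examples, consists of |Z| descents and |Z| returns. These can be arranged in at most 4^|Z| ways. Each descent selects an example or one of at most bL successors, together with no pin or one of at most b pins. Enumerate such descriptions by increasing length, and apply lemma 4. ∎

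For bounded b, the base |CC|, which may be exponential in L, is thus replaced by O(|E| + L), at the price of at most doubling the exponent. The two orders can be interleaved to obtain the better bound. The factor polynomial in N remains. N is polynomial in the input for function-free programs with boundedly many variables per template and background clause, but in general it can be much larger.

*Limits of the method.* Some dependence of the exponent on κ is needed, unless a standard complexity assumption fails.

**Proposition 1** Suppose that, for a computable f, some sound procedure finds a solution in f(κ)(N+L)^O(1) steps whenever a justification of cost at most κ exists. Then FPT = W[P]. This holds even for one target predicate, one binding per atom, and finite acyclic call graphs.

*Proof:* Deciding whether a Boolean circuit has a satisfying assignment with exactly k ones is W[P]-complete [7]. Extend the circuit so that it also checks the number of ones, and express it with NOR gates. Represent its inputs by x(1), …, x(t), and each gate g = NOR(u,v) by the background clause g :- not u, not v.

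Use the template x(X) :- {c₁(X), …, c_t(X)}, where c_i holds only of i. The output gate is the only example, and it is positive. Every solution defines a satisfying assignment with k ones. Conversely, such an assignment is defined by k clauses x(X) :- c_i(X). Ranking all true literals by their numbers gives a justification of cost at most k. Running the procedure for the allowed number of steps therefore decides the circuit problem. ∎

Closure under union is also needed. Let Γ be a finite set of Boolean relations, and let admissible bodies be specified by conjunctions of Γ-constraints on the presence of literals.

If every relation of Γ is closed under coordinatewise disjunction, we obtain templates. To compute ⌊S⌋, repeatedly take the union of the satisfying assignments of one constraint that lie within S, and delete from S the literals of that constraint which the union omits. If a constraint has no such assignment, ⌊S⌋ does not exist. No admissible subset is ever lost, and when nothing changes S is admissible. For every other Γ we have the following.

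**Proposition 2** If some relation of Γ is not closed under disjunction, deciding whether a solution exists is NP-hard. This holds even for tasks with one positive example in which every solution has a justification of cost 0.

*Proof:* By Schaefer's theorem [18], satisfiability over a finite set of Boolean relations is NP-complete unless all of them share one of six properties. These are containing the zero tuple, containing the all-ones tuple, and closure under conjunction, disjunction, majority or ternary exclusive or.

Add to Γ the relations x ∨ y ∨ z and ¬x. The first does not contain the zero tuple and is not closed under conjunction, majority or exclusive or. The second does not contain the all-ones tuple. So the enlarged problem is NP-complete.

Given an instance, use the head p(X) with one optional base literal c_i(X) for each variable x_i, and impose the Γ-constraints on the bodies. Let p(0) be positive, with c_i(0) false exactly when ¬x_i is a constraint. For the j-th disjunction, j ≥ 1, let p(j) be negative, with c_i(j) false exactly when x_i occurs in it.

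A clause is admissible, covers p(0) and covers no negative example iff its body is a satisfying assignment. A solution exists iff such a clause does. Only the example literals need finite ranks, and they are free, so the cost is 0. ∎

*Size of the learned program.* PIN returns most specific clauses, which may be long. In the last construction, with only the disjunctions present, a shortest solution is a minimum hitting set. Minimizing the number of literals is therefore NP-hard even for κ = 0.

A limit of k clauses can still be enforced. Use only types S and W, write out the free pins too, and give each pin a label from 1 to k. Pins with the same label must have the same template. They produce a single clause, obtained by applying ⌊·⌋ to the intersection of their sets of literals. Discard hints that produce more than k clauses.

Lemma 2 still holds, since the clause fires for each of its pins. Lemma 4 still holds if pins are labelled by the clauses of P\* that they use, since the body of such a clause lies in the intersection. So if a program with at most k clauses has a finite justification, a solution with at most k clauses is found. In the bound of theorem 2 the base is multiplied by k. The exponent becomes Σ_p min(t_p, s_p), where t_p counts all the p-atoms of finite rank.

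Our results are theoretical, and PIN has not been implemented. Outside the setting of corollary 1, its output is correct under the well-founded semantics but may loop in an ordinary Prolog interpreter. Subject to the assumptions of section 2, sound and complete learning with recursion and negation needs neither a terminating hypothesis space nor an explicit list of its clauses. For each predicate, search is needed only for the shortest of three descriptions: its successes, its failures, or its text.

## References

[1] K. R. Apt and R. N. Bol. Logic programming and negation: a survey. *Journal of Logic Programming* 19/20, 1994.

[2] F. Bergadano and D. Gunetti. An interactive system to learn functional logic programs. *Proc. IJCAI*, 1993.

[3] F. Bergadano, D. Gunetti, M. Nicosia and G. Ruffo. Learning logic programs with negation as failure. In L. De Raedt, editor, *Advances in Inductive Logic Programming*. IOS Press, 1996.

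[4] D. M. Cerna and A. Cropper. Generalisation through negation and predicate invention. *Proc. AAAI*, 2024.

[5] W. W. Cohen. Pac-learning recursive logic programs: efficient algorithms. *Journal of Artificial Intelligence Research* 2, 1995.

[6] A. Cropper and R. Morel. Learning programs by learning from failures. *Machine Learning* 110, 2021.

[7] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[8] C. Flanagan and K. R. M. Leino. Houdini, an annotation assistant for ESC/Java. *Proc. FME*, 2001.

[9] P. Hitzler and M. Wendt. A uniform approach to logic programming semantics. *Theory and Practice of Logic Programming* 5, 2005.

[10] M. Jurdziński. Small progress measures for solving parity games. *Proc. STACS*, 2000.

[11] T. Kimber. *Learning Definite and Normal Logic Programs by Induction on Failure*. PhD thesis, Imperial College London, 2012.

[12] K. Kunen. Negation in logic programming. *Journal of Logic Programming* 4, 1987.

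[13] M. Law. Conflict-driven inductive logic programming. *Theory and Practice of Logic Programming* 23, 2023.

[14] M. Law, A. Russo, E. Bertino, K. Broda and J. Lobo. FastLAS: scalable inductive logic programming incorporating domain-specific optimisation criteria. *Proc. AAAI*, 2020.

[15] M. Law, A. Russo, K. Broda and E. Bertino. Scalable non-observational predicate learning in ASP. *Proc. IJCAI*, 2021.

[16] S. Muggleton. Inverse entailment and Progol. *New Generation Computing* 13, 1995.

[17] O. Ray. Nonmonotonic abductive inductive learning. *Journal of Applied Logic* 7, 2009.

[18] T. J. Schaefer. The complexity of satisfiability problems. *Proc. STOC*, 1978.

[19] A. Van Gelder, K. A. Ross and J. S. Schlipf. The well-founded semantics for general logic programs. *Journal of the ACM* 38, 1991.

[20] R. Williams, C. P. Gomes and B. Selman. Backdoors to typical case complexity. *Proc. IJCAI*, 2003.
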